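\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pt}[1]{\medskip\noindent Part (#1):}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{define}[thm]{Definition}

\begin{document}

\title{The Limits of Kernels for Hierarchical Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kernels for hierarchical parameter spaces are often required to ignore the value of any parameter that is active in only one of their two inputs. We give an exact formula for the cost of representing a function with the best such kernel. With $D$ parameters behind independent switches, that kernel needs order $D^t$ evaluations to learn the degree-$t$ part of a function of the sum of the active parameters, even if it is designed for that function, and the arc kernel attains this order. We also show that the whole class can be exponentially worse than imputation.
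\end{abstract}

\section{Introduction}

Let $g$ be an unknown function on a hierarchical parameter space $\sX$ in the sense of Hutter and Osborne \cite{HO}. We write an input as $p=(a,x)$. The \emph{architecture} $a$ lists the values of the categorical dimensions, and $x\in[-\sqrt3,\sqrt3]^D$ lists the $D$ real parameters. The hierarchy determines the set $A(a)\subseteq[D]=\{1,\dots,D\}$ of real parameters that are active under $a$, and $g$ does not depend on the others.

Inputs are weighted by a distribution $P$, under which $a$ has any law and the coordinates of $x$ are independent of $a$ and of each other, with common law $\nu$. Unless we say otherwise, $\nu$ is uniform, so it has mean $0$ and variance $1$. Norms and inner products of functions are those of $L^2(P)$. A \emph{kernel} is a function $k(p,p')=\ip{\phi(p)}{\phi(p')}$, where $\phi$ is a measurable map to a separable Hilbert space, whose mean variance $\tau(k)=\E\,k(p,p)$ is finite. We write $\|f\|_k$ for the least $\|w\|$ such that $f=\ip{w}{\phi}$.

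\begin{define}
A function $k\colon\sX\times\sX\to\reals$ is \emph{ignorant} if $k((a,x),(a',x'))$ depends on $x$ and $x'$ only through their coordinates in $A(a)\cap A(a')$. The \emph{leak} $\eta(k)$ of a kernel is its distance in $L^2(P\times P)$ from the ignorant functions. The \emph{cost} of $g$ is
\[
\Lambda(g)=\inf\bigl\{\tau(k)\,\|f\|_k^2 \;:\; k \text{ an ignorant kernel},\ f=g \text{ almost everywhere}\bigr\}.
\]
\end{define}

The arc kernel of \cite{HO} was built to be ignorant, and Swersky et al.\ \cite{Sw} state the property as a design requirement that expresses prior ignorance about missing parameters. It is shared by separate models for each architecture, by additive tree kernels \cite{MB}, and by the missing-data kernel of \cite{HLM}; see \cite{Saves} for a survey of hierarchical kernels. The definition allows any dependence on $a$ and $a'$, and assumes no stationarity, smoothness or product form. The usual alternative is to impute a default value for inactive parameters. Zaefferer and Horn \cite{ZH} asked when each approach should be used, and whether definiteness matters, and studied these questions experimentally.

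We ask what the \emph{best} ignorant kernel can do. The answer has four parts.
\begin{itemize}
\item On every hierarchy, $\Lambda(g)$ is the value of an explicit problem over the theta body of a graph (Theorem \ref{thm:theta}).
\item On independent switches, every kernel satisfies an inequality that limits the variance it can place on a function in terms of its leak (Theorem \ref{thm:main}). For functions of the sum of the active parameters, it follows that no ignorant kernel improves on the arc kernel by more than a constant factor, and that order $D^t$ evaluations are needed for degree $t$ (Theorem \ref{thm:stairs}).
\item With $s$ switches of $m$ values each, uniformly approximating one Gaussian bump needs squared norm $m^{\Theta(\sqrt s)}$ under the best ignorant kernel, against $1$ under imputation (Theorem \ref{thm:bump}).
\item A non-Gaussian prior that depends only on the same arc distances reduces $D^t$ to $D$ (Proposition \ref{prop:repair}).
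\end{itemize}

The closest earlier lower bounds give the same polynomial staircase for rotation-invariant kernels \cite{GMMM} (see also \cite{DWY}), and limit the learning of conjunctions by Euclidean kernels \cite{KL}. They rely on the symmetry of the kernel. Dimension bounds such as \cite{KMS} allow any kernel, but one kernel must serve a large family of targets. Our bounds concern a single target, and the kernel may be chosen with full knowledge of the target and the data. Without ignorance no such bound is possible, as $k(p,p')=g(p)g(p')$ shows.

We first relate cost to evaluations. Throughout, $\hat g$ is the posterior mean of a zero-mean Gaussian process with kernel $k$ and assumed noise variance $\sigma^2>0$, given responses $y_1,\dots,y_N$ at $p_1,\dots,p_N$. The next proposition is standard; part (b) is the leave-one-out argument of \cite{Zhang}.

\begin{prop}\label{prop:gp}
(a) For any points and any responses with $\sum_n y_n^2\le N$, we have $\|\hat g\|_k^2\le N/(4\sigma^2)$.

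(b) If $p,p_1,\dots,p_N$ are independent draws from $P$ and $y_n=g(p_n)$, then for every $f$ and $\kappa>0$,
\[
\E\bigl[(\hat g(p)-g(p))^2\,\ind_{k(p,p)\le\kappa}\bigr]\le\Bigl(1+\frac{\kappa}{\sigma^2}\Bigr)^2\Bigl(\|f-g\|^2+\frac{\sigma^2\|f\|_k^2}{N}\Bigr).
\]
\end{prop}
\begin{proof}
If $K$ is the kernel matrix, then $\|\hat g\|_k^2=y^{\sf T}K(K+\sigma^2I)^{-2}y$. Since $\lambda/(\lambda+\sigma^2)^2\le1/(4\sigma^2)$ for $\lambda\ge0$, (a) follows.

For (b), put $p_{N+1}=p$ and let $g^+$ be the posterior mean given the values of $g$ at all $N+1$ points. The Gaussian update formula gives $g(p)-\hat g(p)=(1+V/\sigma^2)(g(p)-g^+(p))$, where $V\le k(p,p)$ is the posterior variance at $p$ before the update. As $g^+$ minimizes the penalized squared error,
\[
\sum_{n=1}^{N+1}(g(p_n)-g^+(p_n))^2\le\sum_{n=1}^{N+1}(g(p_n)-f(p_n))^2+\sigma^2\|f\|_k^2 .
\]
The terms on the left have equal expectations, which gives (b).
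\end{proof}

Let $|g|\le1$, and let $\Lambda_\varepsilon$ be the infimum of $\Lambda(f)$ over $\|f-g\|\le\varepsilon$. By (a), error $\varepsilon$ with an ignorant kernel requires $N\tau(k)/\sigma^2\ge4\Lambda_\varepsilon$. By (b) with $\sigma^2=\kappa=\tau(k)/\delta$, some ignorant kernel has root mean square error at most $3\varepsilon$, outside a set of probability $\delta$, once $N\ge\Lambda_\varepsilon/(\delta\varepsilon^2)$. So cost governs the number of evaluations. All our lower bounds are on $N$ times the assumed signal-to-noise ratio. They concern the accuracy of the posterior mean, and make no claim about exact interpolation ($\sigma=0$) or about regret.

\section{Arbitrary Hierarchies}

In this section and the next, $\nu$ may be any distribution. A \emph{cell} is a pair $v=(a,S)$ with $S\subseteq A(a)$. Let $\sL_v\subseteq L^2(P)$ consist of the functions that vanish off architecture $a$, depend on $x$ only through $x_S$, and integrate to zero in each $x_i$ with $i\in S$. These spaces are mutually orthogonal. The functional ANOVA decomposition within each architecture writes $g=\sum_v g_v$ with $g_v\in\sL_v$.

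Cells $(a,S)$ and $(a',S')$ \emph{conflict} if $S\not\subseteq A(a')$ or $S'\not\subseteq A(a)$. We will use two facts. First, let $v$ and $v'$ conflict, $f\in\sL_v$ and $f'\in\sL_{v'}$. For independent $p,p'$ and every square-integrable ignorant function $k$,
\begin{equation}\label{eq:orth}
\E\bigl[k(p,p')f(p)f'(p')\bigr]=0 .
\end{equation}
Indeed, if $i\in S\setminus A(a')$, then $k$ does not depend on $x_i$ on this pair of architectures, and $f$ integrates to zero in $x_i$. The other case is symmetric. Second, Bessel's inequality applied to each coordinate of $\phi$ shows that, for any kernel and any orthonormal functions $f_v$,
\begin{equation}\label{eq:bessel}
\sum_v\bigl\|\E[\phi f_v]\bigr\|^2\le\tau(k).
\end{equation}

\begin{thm}\label{thm:theta}
For every hierarchy and every square-integrable $g$,
\[
\Lambda(g)=\inf\sum_{v\,:\,g_v\ne0}\frac{\|g_v\|^2}{\ip{w}{u_v}^2},
\]
where the infimum is over unit vectors $w$ and $u_v$ such that $u_v\perp u_{v'}$ whenever $v$ and $v'$ conflict.
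\end{thm}
\begin{proof}
We may assume $g\neq0$. Given such vectors with a finite sum, define
\[
\phi(p)=\sum_v \frac{g_v(p)}{\ip{w}{u_v}}\,u_v .
\]
Then $\ip{w}{\phi}=g$, and $\E\|\phi\|^2$ equals the sum in the statement because the $g_v$ are orthogonal. Only pairs of cells that do not conflict contribute to $\ip{\phi(a,x)}{\phi(a',x')}$. Such pairs have $S\cup S'\subseteq A(a)\cap A(a')$, so this kernel is ignorant.

Conversely, let $k$ be ignorant and $g=\ip{w_0}{\phi}$. Put $W_v=\E[\phi g_v]/\|g_v\|$, so that $\ip{w_0}{W_v}=\|g_v\|$. By \eqref{eq:orth}, conflicting cells have orthogonal $W_v$. For $w=w_0/\|w_0\|$ and $u_v=W_v/\|W_v\|$, the sum in the statement is $\|w_0\|^2\sum_v\|W_v\|^2$. By \eqref{eq:bessel}, this is at most $\|w_0\|^2\tau(k)$.
\end{proof}

The vectors $(\ip{w}{u_v}^2)_v$ form the theta body of the conflict graph \cite{Lov,GLS}. The kernels in this proof go beyond the sums and products used in \cite{HO}: Proposition \ref{prop:exotic} in the appendix shows that they can be superpolynomially cheaper. Lower bounds for sums and products therefore do not settle our question.

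\section{Independent Switches}

A \emph{pipeline} has $s$ categorical switches $a_1,\dots,a_s$, independent and uniform on $[m]$, where $m\ge2$. Each value of each switch has its own real parameter: $x_{j,l}$ is active iff $a_j=l$. Thus $D=sm$. One may think of $s$ processing stages or layers, each with a choice of $m$ tunable components.

Write $z_j=x_{j,a_j}$ for the active parameter of switch $j$. Cells are now pairs $(a,S)$ with $S\subseteq[s]$, and $(a,S)$ conflicts with $(a',S')$ iff $a_j\ne a'_j$ for some $j\in S\cup S'$. For a function $f$ of $(a,z)$, define
\[
V_{a,S}(f)=m^s\|f_{a,S}\|^2,\qquad \beta(f)=\max_{a,S}\frac{V_{a,S}(f)}{(m-1)^{|S|}} .
\]
So $V_{a,S}(f)$ is the mean square of interaction $S$ conditional on architecture $a$, and $\beta(f)$ is small when $f$ is spread over many interactions. We abbreviate $R=\sqrt{m-1}$.

The following inequality is the source of our lower bounds. Its proof takes a tensor power of a small matrix, as Lov\'asz \cite{Lov} does for the theta function.

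\begin{thm}\label{thm:main}
On a pipeline, every kernel $k$, ignorant or not, and every square-integrable function $f$ of $(a,z)$ satisfy
\[
\E\bigl[k(p,p')f(p)f(p')\bigr]\le\tau(k)\,\beta(f)+2\,\eta(k)\,\|f\|^2 .
\]
\end{thm}
\begin{proof}
Define two matrices indexed by pairs $(l,b)\in[m]\times\{0,1\}$:
\[
M^{(1)}_{(l,b),(l',b')}=\begin{cases}1&\text{if } l=l',\\ (-R^{-2})^{b+b'}&\text{if } l\ne l',\end{cases}
\qquad
Q^{(1)}_{(l,b),(l',b')}=\frac{R^{b+b'}}{m}M^{(1)}_{(l,b),(l',b')} .
\]
The vectors $u=(1,R)^{\sf T}/\sqrt m$ and $\bar u=(R,-1)^{\sf T}/\sqrt m$ are orthonormal. With $J$ the $m\times m$ matrix of ones, comparing entries gives
\[
Q^{(1)}=I\otimes uu^{\sf T}+\frac{J-I}{m-1}\otimes\bar u\bar u^{\sf T}.
\]
Hence the eigenvalues of $Q^{(1)}$ are $1$ and $-1/(m-1)$.

Identify a cell $(a,S)$ with the sequence of pairs $(a_j,\ind_{j\in S})$, and let $M$ and $Q$ be the $s$-th tensor powers of $M^{(1)}$ and $Q^{(1)}$. Then $Q$ has operator norm $1$, and
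\[
M_{v,v'}=m^sR^{-|S|-|S'|}Q_{v,v'} .
\]
Moreover $|M_{v,v'}|\le1$ always, and $M_{v,v'}=1$ unless $v$ and $v'$ conflict.

Put $W_v=\E[\phi f_v]$ and $\Delta(p,p')=\sum_{v,v'}(1-M_{v,v'})f_v(p)f_{v'}(p')$. We split the left-hand side as
\[
\sum_{v,v'}\ip{W_v}{W_{v'}}=\sum_{v,v'}M_{v,v'}\ip{W_v}{W_{v'}}+\E\bigl[k(p,p')\Delta(p,p')\bigr].
\]
By the bound on $Q$ and then \eqref{eq:bessel}, the first term is at most
\[
\sum_v\frac{m^s\|W_v\|^2}{R^{2|S|}}
=\sum_{v\,:\,f_v\ne0}\frac{V_v(f)}{(m-1)^{|S|}}\cdot\frac{\|W_v\|^2}{\|f_v\|^2}\le\beta(f)\,\tau(k).
\]
Only conflicting pairs appear in $\Delta$, so by \eqref{eq:orth} it is orthogonal to every ignorant function. The second term is therefore at most $\eta(k)\|\Delta\|$. The products $f_v(p)f_{v'}(p')$ are mutually orthogonal and $|1-M_{v,v'}|\le2$, so $\|\Delta\|\le2\|f\|^2$.
\end{proof}

The proof uses only \eqref{eq:orth} and the orthogonality of the $f_v$. It therefore also applies to switches inside a larger hierarchy of any depth, provided that they are independent of the other dimensions and $x_{j,l}$ is active only if $a_j=l$. One simply lets each $f_{a,S}$ depend on those other dimensions.

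The left-hand side of Theorem \ref{thm:main} equals $\|\E[\phi f]\|^2$. By Cauchy--Schwarz, every $f'$ with $\|f'\|_k<\infty$ satisfies
\begin{equation}\label{eq:corr}
\ip{f'}{f}^2\le\|f'\|_k^2\,\bigl(\tau(k)\beta(f)+2\eta(k)\|f\|^2\bigr).
\end{equation}
This gives a nearly exact formula for the cost of every function of $z$.

\begin{cor}\label{cor:cost}
On a pipeline, $\sqrt{\Lambda(g)}\ge\E_a\sum_S R^{|S|}\sqrt{V_{a,S}(g)}$. If $g$ is a function of $z$ alone, with ANOVA decomposition $\sum_S g_S(z_S)$, then
\[
\sum_S(m-1)^{|S|/2}\|g_S\|\;\le\;\sqrt{\Lambda(g)}\;\le\;\sum_S m^{|S|/2}\|g_S\| .
\]
\end{cor}
\begin{proof}
We omit zero components throughout. For the lower bounds, apply \eqref{eq:corr} to $f'=g$ and $f=\sum_{a,S}R^{|S|}g_{a,S}/\sqrt{V_{a,S}(g)}$. Here $\beta(f)=1$, and $\ip{g}{f}=\E_a\sum_SR^{|S|}\sqrt{V_{a,S}(g)}$.

For the upper bound, let $\lambda_S=m^{|S|/2}/\|g_S\|$, and take one feature $\sqrt{\lambda_S}\,\ind_{a_S=c}\,g_S(z_S)$ for each $S$ and each $c\in[m]^S$. The resulting kernel is ignorant, with $\tau(k)=\sum_S\lambda_S\|g_S\|^2$. The weights $\lambda_S^{-1/2}$ represent $g$, so $\|g\|_k^2\le\sum_Sm^{|S|}/\lambda_S$. Both sums equal $\sum_Sm^{|S|/2}\|g_S\|$.
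\end{proof}

Interactions are thus charged by the sum of their standard deviations, not of their variances. An ignorant kernel cannot exploit the fact that many small effects point in the same direction.

\section{Mean Square Error}

We now take $\nu$ uniform again and consider targets that depend on one aggregate of the active parameters, such as the total size of a model:
\[
g=h(Z),\qquad Z=\frac1{\sqrt s}\sum_{j=1}^s\theta_{j,a_j}z_j .
\]
Here $h\colon\reals\to[-1,1]$ is a fixed continuous function and the $\theta_{j,l}$ are arbitrary signs. Let $h=\sum_rh_rH_r$ be its expansion in the orthonormal Hermite polynomials of the standard normal law, and put $\varepsilon_t^2=\sum_{r>t}h_r^2$.

We use the arc kernel in the following form. For $0<\zeta\le1/2$, let $F(p)\in\reals^{3D}$ have one block for each $(j,l)$, equal to $s^{-1/2}(1,\sin\zeta x_{j,l},\cos\zeta x_{j,l})$ if $a_j=l$ and to zero otherwise. Since $\|F\|^2=2$,
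\[
k_{L,\zeta}(p,p'):=\exp\bigl(-\tfrac L2\|F(p)-F(p')\|^2\bigr)=e^{-2L}\sum_{r\ge0}\frac{L^r}{r!}\ip{F(p)}{F(p')}^r .
\]
This is the product kernel of \cite{HO} with exponentiated quadratic factors and, in the notation used there, $\omega_i=s^{-1/2}$, with $\rho_i=1$ on the switches and $\rho_i=2\sqrt3\,\zeta/\pi$ on the real dimensions. Its features are $e^{-L}(L^r/r!)^{1/2}F^{\otimes r}$, so for every vector $u$,
\begin{equation}\label{eq:arc}
\bigl\|\ip{u}{F}^r\bigr\|_{k_{L,\zeta}}\le e^L\|u\|^r\qquad(0\le r\le L).
\end{equation}

\begin{thm}\label{thm:stairs}
Fix $h$, an integer $t\ge0$ and $\delta>0$. Let $s\to\infty$, with $m\ge2$ varying arbitrarily.

(a) For any kernels, noise variances, points and responses with $\sum_ny_n^2\le N$,
\[
\frac{N}{\sigma^2}\Bigl(\frac{\tau(k)}{D^{t+1}}+\eta(k)\Bigr)\to0
\qquad\text{implies}\qquad
\liminf\|\hat g-g\|\ge\varepsilon_t .
\]

(b) There are constants $\zeta,\sigma,C$, depending only on $h,t,\delta$, such that the arc kernel $k_{t+1,\zeta}$, with $N\ge CD^t$ evaluations at independent draws from $P$, has $\E\|\hat g-g\|^2\le\varepsilon_t^2+\delta$ for all large $s$.

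(c) There is a constant $C$, depending only on $h,\delta$, such that the kernel $\exp(-(Z(p)-Z(p'))^2)$, with $\sigma=1$ and $N\ge C$ such evaluations, has $\E\|\hat g-g\|^2\le\delta$ for all large $s$.
\end{thm}
\begin{proof}
Reflecting a parameter preserves $P$, $\tau$, $\eta$ and the arc kernel, so we take all signs to be $+1$. By Hoeffding's inequality each moment of $Z$ is bounded uniformly in $s$. By the central limit theorem, $\E\psi(Z)$ then converges to the standard normal expectation of $\psi$ for every continuous $\psi$ of polynomial growth.

\pt{a} The functions $\chi_r=\binom sr^{-1/2}\sum_{|S|=r}\prod_{j\in S}z_j$ are orthonormal. For $|S|=r$, the moment $\E[Z^n\prod_{j\in S}z_j]$ is $0$ if $n<r$ and $r!\,s^{-r/2}$ if $n=r$. As $H_r$ has leading coefficient $1/\sqrt{r!}$,
\[
\ip{H_r(Z)}{\chi_r}=\Bigl(r!\binom sr s^{-r}\Bigr)^{1/2}\to1 .
\]
Also $\|H_r(Z)\|\to1$. Hence $\|H_r(Z)-\chi_r\|\to0$, and so $\ip{g}{\chi_r}\to h_r$.

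We may assume $\varepsilon_t>0$. Fix $t'$ so large that $c=(\sum_{t<r\le t'}h_r^2)^{1/2}$ is positive, and let $f=c^{-1}\sum_{t<r\le t'}h_r\chi_r$. Then $\|f\|=1$ and $\ip gf\to c$. Since $\binom sr(m-1)^r\ge(D/2r)^r$, we have $\beta(f)\le(2t')^{t'}/D^{t+1}$. By \eqref{eq:corr} and Proposition \ref{prop:gp}(a),
\[
\ip{\hat g}{f}^2\le\frac N{4\sigma^2}\Bigl(\frac{(2t')^{t'}\tau(k)}{D^{t+1}}+2\eta(k)\Bigr)\to0 .
\]
Thus $\|\hat g-g\|\ge\ip{g-\hat g}{f}\to c$. Letting $t'\to\infty$ proves (a).

\pt{b} Let $q=\sum_{r\le t}h_rH_r$, so that $\|g-q(Z)\|\to\varepsilon_t$. Let $u$ have entry $1/\zeta$ on each sine coordinate and $0$ elsewhere. Then
\begin{equation}\label{eq:Zzeta}
Z_\zeta:=\ip uF=\frac1{\sqrt s}\sum_j\frac{\sin\zeta z_j}{\zeta},\qquad\|u\|^2=\frac D{\zeta^2}.
\end{equation}
The variables $z_j-\sin(\zeta z_j)/\zeta$ are independent, symmetric and bounded by $\zeta^2$. So, uniformly in $s$, each $L^n$ norm of $Z-Z_\zeta$ is $O(\zeta^2)$, and H\"older's inequality gives $\|q(Z)-q(Z_\zeta)\|=O(\zeta^2)$. By \eqref{eq:arc}, $\|q(Z_\zeta)\|_k^2\le C'D^t$, where $C'$ depends only on $h,t,\zeta$. Apply Proposition \ref{prop:gp}(b) with $\kappa=1$ and $f=q(Z_\zeta)$, choosing first $\zeta$ small, then $\sigma$ large, then $C$ large.

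\pt{c} Finite combinations of translates of $\exp(-y^2)$ are dense in $L^2$ of the standard normal law. Choose one, $\tilde h$, at squared distance less than $\delta/8$ from $h$. The kernel norm of $f=\tilde h(Z)$ is bounded independently of $s$ and $m$, so Proposition \ref{prop:gp}(b) with $\kappa=1$ gives the claim.
\end{proof}

For any accuracy strictly between $\varepsilon_t$ and $\varepsilon_{t-1}$, the best ignorant kernel therefore needs $N\tau(k)/\sigma^2=\Theta(D^t)$. The arc kernel attains this order without knowing the signs. A bounded nonconstant $h$ has $\varepsilon_t>0$ for all $t$, so no polynomial budget makes the error tend to zero.

Part (a) is deterministic. It covers every acquisition rule and every way of fitting the kernel to the data. Because $\ip{\hat g}{f}$ is linear in $\hat g$, it also covers averages of posterior means over kernels that satisfy its hypothesis uniformly. Part (c) shows that the requirement $N\eta(k)/\sigma^2\to0$ cannot be weakened to boundedness.

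Definiteness is essential to Theorem \ref{thm:main}. Let $Z^\cap$ be the part of the sum $Z$ over the switches on which the two inputs agree. The function $k(p,p')=Z^\cap(p)Z^\cap(p')$ is ignorant and has mean diagonal $1$. Yet $\E[k(p,p')Z(p)Z(p')]$ is the mean squared fraction of agreeing switches, which is at least $m^{-2}$, while $\beta(Z)=1/(s(m-1))$.

\section{Uniform Error}

For uniform accuracy the gap becomes exponential. The lower bound below reduces to one variable and applies Markov's inequality, in the manner of Nisan and Szegedy \cite{NS}. Its form recalls Sherstov's pattern matrix bound \cite{Sher}, which also selects one variable from each block, but which concerns a whole family of functions. The random walk expansion in the upper bound is adapted from \cite{SV}.

\begin{thm}\label{thm:bump}
Let $g=\exp(-\sum_jz_j^2)$ on a pipeline with $s\ge3$.

(a) If $k$ is ignorant, $k(p,p)\le1$ for all $p$, and $\sup|f-g|\le1/10$, then
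\[
\|f\|_k^2\ge m^{\lfloor\sqrt s/4\rfloor}/400 .
\]
In particular, a posterior mean this accurate requires $N/\sigma^2\ge m^{\lfloor\sqrt s/4\rfloor}/100$.

(b) For the arc kernel $k_{L,1/2}$ with $L=\lceil13\sqrt s\,\rceil$, some $f$ with $\sup|f-g|\le1/10$ has $\|f\|_k^2\le(67m)^L$.

(c) Let $\tilde x$ be $x$ with its inactive coordinates set to zero. For the kernel $\exp(-\|\tilde x-\tilde x'\|^2)$ we have $\|g\|_k=1$, and one evaluation at $x=0$ gives $\hat g=g/(1+\sigma^2)$.
\end{thm}
\begin{proof}
Part (c) holds because $g=k(\cdot,(a,0))$ for any $a$.

\pt{a} Let $B=\|f\|_k<\infty$. Ignorance gives $\|\phi(a,x)-\phi(a,x')\|=0$ when $x$ and $x'$ agree on $A(a)$, so $f$ is a function of $(a,z)$. Let $\Phi(\lambda)$ be the mean of $f$ when $a$ is uniform and the $z_j\in\{0,1\}$ are independent with mean $\lambda$. This is a polynomial in $\lambda$. On $[0,1]$ it is within $1/10$ of the corresponding mean of $g$, which is
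\[
\Gamma(\lambda)=\bigl(1-(1-e^{-1})\lambda\bigr)^s .
\]

For $\alpha\in(0,1)$, expand $f$ on $z\in\{0,1\}^s$ as $\sum_Sc_{a,S}\prod_{j\in S}\frac{z_j-\alpha}{\sqrt{\alpha(1-\alpha)}}$. Taking means gives the polynomial identity
\[
\Phi(\lambda)=\E_a\sum_Sc_{a,S}\Bigl(\frac{\lambda-\alpha}{\sqrt{\alpha(1-\alpha)}}\Bigr)^{|S|}.
\]
Corollary \ref{cor:cost}, with $\nu$ the Bernoulli law of mean $\alpha$, gives $\E_a\sum_SR^{|S|}|c_{a,S}|\le B$. Hence $|\Phi(\lambda)|\le B$ for all complex $\lambda$ with $|\lambda-\alpha|^2\le R^2\alpha(1-\alpha)$. For any angle $\psi$, the choices
\[
2\lambda-1=\sqrt m\cos\psi+\mathrm{i}R\sin\psi,\qquad 2\alpha-1=\frac{\cos\psi}{\sqrt m}
\]
make both sides of this condition equal to $\frac14(m-1)(1-\frac1m\cos^2\psi)$. So, in the variable $2\lambda-1$, we have $|\Phi|\le B$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho=\sqrt m+R>2$.

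Bernstein's theorem \cite[Theorem 8.2]{Tref} states that an analytic function bounded by $B$ in this ellipse is within $2B\varrho^{-d}/(\varrho-1)$, on $[-1,1]$, of its Chebyshev truncation of degree $d$. Take $d=\lfloor\sqrt s/4\rfloor$ and suppose that $B\le\varrho^d/20$. Then some polynomial $q$ of degree at most $d$ has $|q-\Gamma|\le1/5$ on $[0,1]$. Since $\Gamma(0)=1$ and $\Gamma(3/s)<1/5$, we have $q(0)-q(3/s)\ge2/5$, so $|q'|\ge2s/15$ somewhere in $[0,1]$. But $|q-1/2|\le7/10$ on $[0,1]$, so Markov's inequality gives
\[
|q'|\le2d^2\cdot\frac7{10}\le\frac{7s}{80}<\frac{2s}{15}.
\]
This contradiction shows that $B>\varrho^d/20\ge m^{d/2}/20$. The bound on $N/\sigma^2$ follows from Proposition \ref{prop:gp}(a).

\pt{b} Let $Y=s^{-1}\sum_j\cos(z_j/2)$, which equals $\ip uF$ for a vector with $\|u\|^2=m$. For $z_j^2\le3$ we have $\frac{15}{16}z_j^2\le8(1-\cos(z_j/2))\le z_j^2$. Therefore
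\[
\bigl|e^{-8s(1-Y)}-g\bigr|\le\sup_{y\ge0}\bigl(e^{-15y/16}-e^{-y}\bigr)\le\frac1{15e}<\frac1{20}.
\]
Let $\xi$ be the difference of two independent Poisson variables of mean $4s$. Then $\E\cos(\xi\psi)=e^{-8s(1-\cos\psi)}$, that is, $e^{-8s(1-Y)}=\E_\xi T_{|\xi|}(Y)$, where $T_n$ is the Chebyshev polynomial. Define $f=\E_\xi[T_{|\xi|}(Y)\,\ind_{|\xi|\le L}]$. The truncation error is at most $\Pr(|\xi|>L)\le8s/L^2<1/20$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_n$ sum to at most $3^n$. So \eqref{eq:arc} gives $\|f\|_k\le(3e\sqrt m)^L$, and $9e^2<67$.
\end{proof}

\section{Non-Gaussian Priors}

The barrier of Theorem \ref{thm:stairs} can be avoided while keeping the arc distances. Consider the random function
\[
G(p)=H\bigl(\ip{w}{F(p)}\bigr),\qquad w\sim\mathcal N(0,I_{3D}),
\]
which applies a random embedding \cite{Wang} to the arc features. The link $H$ is independent of $w$. Its law is fixed, and gives positive mass to every continuous piecewise linear function $\reals\to[-1,1]$ whose graph has finitely many corners, all rational.

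The joint law of the values of $G$ depends only on the ignorant quantities $\ip{F(p)}{F(p')}$. In particular its covariance is an ignorant kernel, and the Gaussian process with that covariance is subject to Theorem \ref{thm:stairs}(a). Let $\bar g_n$ be the posterior mean of $G$ itself after $n$ evaluations at independent draws from $P$, under a Gaussian likelihood of variance $4$. We analyze it by the standard exponential weights argument \cite{CL}, and make no claim about the time needed to compute it.

\begin{prop}\label{prop:repair}
Let $g=h(Z)$ be as in Theorem \ref{thm:stairs} and let $\delta>0$. There are $\zeta$ and $C$, depending only on $h$ and $\delta$, such that $N^{-1}\sum_{n=0}^{N-1}\E\|\bar g_n-g\|^2\le\delta$ for all large $s$ and all $N\ge CD$.
\end{prop}
\begin{proof}
As before, take all signs to be $+1$. The function $y\mapsto e^{-y^2/8}$ is concave on $[-2,2]$. So $\exp(-(\bar g_{n-1}(p_n)-y_n)^2/8)$ is at least the mean of $\exp(-(G(p_n)-y_n)^2/8)$ under the posterior after $n-1$ evaluations. The product of these means telescopes. Writing $\Pi$ for the prior on $(H,w)$, we get for every distribution $\Pi'$
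\begin{align*}
\sum_{n=1}^N(\bar g_{n-1}(p_n)-y_n)^2&\le-8\log\E_\Pi\exp\Bigl(-\frac18\sum_n(G(p_n)-y_n)^2\Bigr)\\
&\le\E_{\Pi'}\sum_n(G(p_n)-y_n)^2+8\,\mathrm{KL}(\Pi'\|\Pi),
\end{align*}
where the last step is the Gibbs variational inequality. The average in the statement is thus at most $\E_{\Pi'}\|G-g\|^2+8\,\mathrm{KL}(\Pi'\|\Pi)/N$.

Fix a link $\tilde h$ of positive mass, piecewise linear as above, with $\|\tilde h(Z)-g\|^2\le\delta/8$ for all large $s$. Under $\Pi'$, let $H=\tilde h$ and $w\sim\mathcal N(u,\zeta^2I)$, with $u$ as in \eqref{eq:Zzeta}. Then $\ip wF-Z$ has mean square at most $\zeta^4+2\zeta^2$. As $\tilde h$ is Lipschitz, $\E_{\Pi'}\|G-g\|^2\le\delta/2$ for small $\zeta$. Finally,
\[
\mathrm{KL}(\Pi'\|\Pi)=\log\frac1{\Pr(H=\tilde h)}+\frac D{2\zeta^2}+\frac{3D}2\bigl(\zeta^2-1-2\log\zeta\bigr)=O(D).\qedhere
\]
\end{proof}

\appendix

\section{Proof that sums and products are not enough}

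Call a kernel \emph{decomposable} if it has a feature map $\phi=\bigoplus_{U\subseteq[D]}\phi_U$, where $\phi_U(a,x)$ depends on $x$ only through $x_U$ and vanishes unless $U\subseteq A(a)$. Such kernels are ignorant, and they are closed under sums and products.

They include the single-dimension kernels of \cite{HO}. For a categorical dimension, take $U=\emptyset$. For a real dimension $i$, split the feature vector along the closed span of the differences between its active values. By ignorance, the component in this span vanishes when $i$ is inactive, and the other component does not depend on $x_i$.

\begin{prop}\label{prop:exotic}
For infinitely many $D$ there are a hierarchy and a function $g$ with $\|g\|=1$ and $\Lambda(g)\le D^2$, such that $\tau(k)\|f\|_k^2\ge D^{\Omega(\log D)}$ whenever $k$ is decomposable and $\|f-g\|\le1/2$.
\end{prop}
\begin{proof}
Let $n$ be a large multiple of $8$, and call $y,y'\in\{\pm1\}^n$ adjacent if $\ip y{y'}=-n/2$. Frankl and R\"odl \cite{FR} proved that a set with no adjacent pair contains at most a fraction $2^{-cn}$ of $\{\pm1\}^n$, for an absolute constant $c>0$.

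Take $n$ independent uniform categorical dimensions $a_j\in\{\pm1\}^n$. Take $D=n2^n$ real parameters, with $x_{j,y}$ active iff $y$ is not adjacent to $a_j$. Let $g=\prod_jx_{j,a_j}$. Its nonzero cells are $v_a=(a,S_a)$, where $S_a=\{(j,a_j):j\in[n]\}$. Two such cells conflict iff some $a_j$ is adjacent to $a'_j$. In that case the unit vectors
\[
u_a=\bigotimes_{j=1}^n\Bigl(\sqrt{1/3},\ \sqrt{2/(3n)}\;a_j\Bigr)
\]
are orthogonal. With $w=(1,0,\dots,0)^{\otimes n}$, Theorem \ref{thm:theta} gives $\Lambda(g)\le3^n\le D^2$.

Now let $k$ be decomposable and $f=\ip w\phi$ with $w=\bigoplus_Uw_U$. The vector $W_a=\E[\phi g_{v_a}]/\|g_{v_a}\|$ has nonzero components only at sets $U$ with $S_a\subseteq U\subseteq A(a)$. Let $q_a$ be the sum of $\|w_U\|^2$ over these sets. If the same $U$ qualifies for $a$ and $a'$, then no $a_j$ is adjacent to $a'_j$. So each $U$ qualifies for at most a fraction $2^{-cn^2}$ of the architectures, and $\E_aq_a\le2^{-cn^2}\|w\|^2$. By Cauchy--Schwarz and \eqref{eq:bessel},
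\[
\frac12\le\ip fg=\sum_a\sqrt{P(a)}\,\ip w{W_a}\le\bigl(\tau(k)\,\E_aq_a\bigr)^{1/2}.
\]
Hence $\tau(k)\|w\|^2\ge2^{cn^2}/4$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DWY} K.~Donhauser, M.~Wu and F.~Yang. How rotational invariance of common kernels prevents generalization in high dimensions. \emph{ICML}, 2021.
\bibitem{FR} P.~Frankl and V.~R\"odl. Forbidden intersections. \emph{Trans. Amer. Math. Soc.} 300, 1987.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. Relaxations of vertex packing. \emph{J. Combin. Theory Ser. B} 40, 1986.
\bibitem{HLM} E.~Hazan, R.~Livni and Y.~Mansour. Classification with low rank and missing data. \emph{ICML}, 2015.
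\bibitem{HO} F.~Hutter and M.~A. Osborne. A kernel for hierarchical parameter spaces. arXiv:1310.5738, 2013.
\bibitem{KMS} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem{KL} P.~K. Kothari and R.~Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.
\bibitem{Lov} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{MB} X.~Ma and M.~B. Blaschko. Additive tree-structured covariance function for conditional parameter spaces in Bayesian optimization. \emph{AISTATS}, 2020.
\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.
\bibitem{SV} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.
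\bibitem{Saves} P.~Saves, E.~Hall\'e-Hannan, J.~Bussemaker, Y.~Diouane and N.~Bartoli. Modeling hierarchical spaces: a review and unified framework for surrogate-based architecture design. arXiv:2506.22621, 2025.
\bibitem{Sher} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Sw} K.~Swersky, D.~Duvenaud, J.~Snoek, F.~Hutter and M.~A. Osborne. Raiders of the lost architecture: kernels for Bayesian optimization in conditional parameter spaces. arXiv:1409.4011, 2014.
\bibitem{Tref} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{Wang} Z.~Wang, M.~Zoghi, F.~Hutter, D.~Matheson and N.~de Freitas. Bayesian optimization in high dimensions via random embeddings. \emph{IJCAI}, 2013.
\bibitem{ZH} M.~Zaefferer and D.~Horn. A first analysis of kernels for Kriging-based optimization in hierarchical search spaces. \emph{PPSN XV}, 2018.
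\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation} 15, 2003.
\end{thebibliography}

\end{document}
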